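# Collinearity thresholds for spatially varying coefficient models with rough nuisance surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of spline estimation in spatially varying coefficient models assumes that every coefficient surface is smooth. We study how far this assumption can be removed. The errors are independent of the locations and covariates and have bounded variance. The $p$ covariates lie in $[-1,1]^p$, and their covariance matrix given the location is at least $v\mathbf I$. If the slopes are smooth and the intercept is only bounded, the slopes can be estimated uniformly consistently if and only if $v>1/4$ for $p=1$, $v>1/2$ for $p=2$, and $v>1-(p-1)^{-2}$ for even $p\ge4$. For odd $p\ge3$, we bound the threshold on both sides. For every $v>0$, the slopes can still be located within a finite list at each location. The shortest possible list has length $\lfloor v^{-1/2}\rfloor$ for $p=1$, and length asymptotic to $8/(3\sqrt3\,v)$ as $v\to0$ for $p=2$. If one nuisance slope is also only bounded, no finite list suffices for any $v<1$. In that case, for $v\le1/2$, no test of individual stationarity has power above its size against a certain fixed smooth alternative.

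**KEYWORDS:** identifiability, list estimation, local collinearity, lower bounds, spatial confounding, triangulation

## 1 | INTRODUCTION

In a spatial regression, the intercept surface collects the effects of all location-specific variables that were not measured. There is often little reason to expect it to be smooth, even when the effects of the measured variables change gradually. In this paper, we ask what can be learned about the smooth effects in that situation. Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain, and let $\{(\mathbf U_i,\mathbf X_i,Y_i)\}_{i=1}^n$ be independent copies of $(\mathbf U,\mathbf X,Y)$ from the spatially varying coefficient model (SVCM)

$$Y=\beta_0(\mathbf U)+\sum_{k=1}^pX_k\beta_k(\mathbf U)+\epsilon. \tag{1}$$

Here $\mathbf U\in\Omega$ is the location and $\mathbf X=(X_1,\dots,X_p)^\top$ is the covariate vector. The target is the slope vector $\boldsymbol\beta=(\beta_1,\dots,\beta_p)^\top$.

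Mu, Wang, and Wang (2018) estimate model (1) by bivariate splines over triangulations and prove consistency in their Theorem 1. Their Condition (C2) requires bounded covariates that are not locally collinear. After rescaling, it says that $\mathbf X\in[-1,1]^p$ and $\operatorname{Cov}(\mathbf X\mid\mathbf U)\succeq v\mathbf I$ for some $v>0$. Their Condition (C3) requires all $p+1$ surfaces to be smooth. Following Brunsdon, Fotheringham, and Charlton (1996), they also test whether one coefficient is constant by permuting the locations. The argument given for that test places no restriction on the other coefficients.

Several lines of work relax the smoothness of nuisance functions. Fan and Zhang (1999) allow coefficients of different smoothness. For a binary covariate, Kennedy, Balakrishnan, Robins, and Wasserman (2024) and Liu and Neykov (2026) obtain minimax rates with Hölder nuisance functions. Hu and Simchi-Levi (2026) express the risk in a partially linear model through the accuracy with which the nuisance functions can be learned. Bolin and Wallin (2024) and Datta and Stein (2025) characterize when a constant slope is estimable by comparing the smoothness of the covariate with that of a Gaussian spatial effect. These approaches need some regularity or learnability of a nuisance function. Without it, Ritov and Bickel (1990) rule out polynomial rates for the partially linear slope, and Robins and Ritov (1997) rule out uniform consistency in a related missing-data model.

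The closest positive results we know concern hidden confounding. Howard and Pimentel (2021) show that a test based on extreme responses can withstand any bounded amount of confounding of a binary treatment under light-tailed alternatives. Hoyer, Shimizu, Kerminen, and Palviainen (2008) obtain finitely many equivalent models when all variables are linear in independent non-Gaussian sources. We also use extreme responses and obtain finitely many candidates. However, we assume neither a binary covariate nor a linear source model, and the dependence between the covariates and the intercept is restricted only by (C2).

We show that, once the intercept is only assumed to be bounded, the value of $v$ decides whether uniformly consistent estimation is possible. The statistical question reduces exactly to a geometric one. We find the threshold for $p=1$ and every even $p$, and we bound the number of candidate slopes that remain below it. We then construct examples showing that the positive results fail when a second surface is rough.

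Section 2 defines the estimator. Section 3 gives the thresholds and list lengths, Section 4 treats two rough surfaces, and Section 5 considers tests. Section 6 contains concluding remarks. All theorems are proved in the Supporting Information at the end.

## 2 | TRIANGULATIONS AND LIST ESTIMATORS

Throughout, $v\in(0,1]$, $B>0$ and $\sigma>0$ are known constants, $D=[-1,1]^p$, and $|\cdot|$ is the Euclidean norm.

### 2.1 | Triangulations

Fix a triangulation of $\Omega$. Subdivide it repeatedly at edge midpoints to obtain a triangulation $\Delta$ whose longest edge satisfies $|\Delta|\asymp n^{-1/8}$. It has $O(n^{1/4})$ triangles, each with area of order $n^{-1/4}$. Points on common edges are assigned to one triangle. For $\tau\in\Delta$, let $\hat Q_\tau$ be the empirical law of the pairs $(\mathbf X_i,Y_i)$ with $\mathbf U_i\in\tau$, or any fixed law if there are none.

We compare laws on $D\times\mathbb R$ through their characteristic functions $\varphi$, using the metric

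$$d(Q,Q')=\Big\{\int|\varphi_Q-\varphi_{Q'}|^2\,d\gamma\Big\}^{1/2},$$

where $\gamma$ is the standard normal law on $\mathbb R^{p+1}$.

### 2.2 | List estimators

An *$L$-list estimator* reports vectors $\hat{\mathbf b}_1(\mathbf u),\dots,\hat{\mathbf b}_L(\mathbf u)$, jointly measurable in the data and $\mathbf u$. Its error at $\mathbf u$ is

$$\operatorname{err}(\mathbf u)=\min_{l\le L}|\hat{\mathbf b}_l(\mathbf u)-\boldsymbol\beta(\mathbf u)|.$$

The case $L=1$ is ordinary estimation. The notion is borrowed from list-decodable learning (Charikar, Steinhardt, & Valiant, 2017).

For $\mathbf b\in[-B,B]^p$, let $\mathcal Q_{\mathbf b}$ be the set of laws of $(\mathbf X,\ \mathbf b^\top\mathbf X+Z+\epsilon)$ such that

- $\mathbf X\in D$, $|Z|\le B$, and $\operatorname{Cov}(\mathbf X\mid Z)\succeq v\mathbf I$ almost surely;
- $\epsilon$ is independent of $(\mathbf X,Z)$, with $E\epsilon=0$ and $E\epsilon^2\le\sigma^2$.

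Thus the intercept within a triangle is treated as an unobserved variable $Z$. Let $G_n=\{jB/n:-n\le j\le n\}^p$ and $\eta_n=n^{-1/10}$. In the manner of minimum distance estimation (Wolfowitz, 1957), define

$$\hat{\mathcal B}_\tau=\{\mathbf b\in G_n:\ d(\hat Q_\tau,\mathcal Q_{\mathbf b})\le\eta_n\}. \tag{2}$$

On $\tau$, our estimator reports the centers of $L$ balls that cover $\hat{\mathcal B}_\tau$ with the smallest common radius. Ties and the empty set are handled by a fixed rule.

## 3 | ASYMPTOTIC RESULTS

Fix an integer $\ell\ge0$ and $c_0\in(0,1]$. Let $\mathcal F$ be the set of functions in $W^{\ell+1,\infty}(\Omega)$ whose derivatives of orders $0,\dots,\ell+1$ are bounded by $B$. We use the following conditions.

- **(A1)** The density of $\mathbf U$ is at least $c_0/\operatorname{area}(\Omega)$ on $\Omega$.
- **(A2)** $\mathbf X\in D$ and $\operatorname{Cov}(\mathbf X\mid\mathbf U)\succeq v\mathbf I$ almost surely.
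- **(A3)** $\epsilon$ is independent of $(\mathbf U,\mathbf X)$, with $E\epsilon=0$ and $E\epsilon^2\le\sigma^2$.
- **(A4)** $\beta_1,\dots,\beta_p\in\mathcal F$, and $\beta_0$ is measurable with $|\beta_0|\le B$.

Conditions (A1)–(A3) are the design and error conditions of Mu et al. (2018), with the constants made explicit and no upper bound on the density. As there, the error law is unknown, and the law of $\mathbf X$ given $\mathbf U=\mathbf u$ need not be continuous in $\mathbf u$. Condition (A4) drops their smoothness condition for the intercept. Let $\mathcal P_1(v)$ be the class of models (1) satisfying (A1)–(A4). A list estimator is *uniformly consistent* over a class if $\sup_PP(\|\operatorname{err}\|_{L^2(\Omega)}>\delta)\to0$ for every $\delta>0$.

Let $\mathbf X\in D$ be a random vector and $W$ a bounded random variable. Call $\mathbf b\in\mathbb R^p$ *compatible* with $(\mathbf X,W)$ if

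$$\operatorname{Cov}(\mathbf X\mid W-\mathbf b^\top\mathbf X)\succeq v\mathbf I\quad\text{almost surely}. \tag{3}$$

Let $N_p(v)$ be the largest number of distinct vectors compatible with a single pair $(\mathbf X,W)$. This number does not involve $\Omega$, $\ell$, $B$ or $\sigma$. It is exactly the length of the shortest uniformly consistent list.

**Theorem 1.** *Let $p\ge1$, $0<v\le1$ and $L\ge1$.*

*(a) If $L\ge N_p(v)$, the estimator of Section 2.2 satisfies, for every $\delta>0$,*

$$\sup_{P\in\mathcal P_1(v)}P\big(\|\operatorname{err}\|_{\infty,\Omega}>\delta\big)\to0.$$

*(b) If $L<N_p(v)$, there is $\delta>0$ such that, for every $n$ and every $L$-list estimator,*

$$\sup_{P\in\mathcal P_1(v)}P\big(\|\operatorname{err}\|_{L^2(\Omega)}\ge\delta\big)\ge\frac1{L+1}.$$

*This remains true if the locations are uniform, the errors are $N(0,\sigma^2)$, the slopes are constant, and the intercept is infinitely differentiable.*

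The models in part (b) satisfy Conditions (C1)–(C3) of Mu et al. (2018). The lower bound concerns uniformity, so it does not contradict their theorem. It shows that, when $N_p(v)>1$, no estimator has an error guarantee tending to zero that is free of the derivatives of the intercept.

To evaluate $N_p(v)$, put

$$v_p=\frac p4\quad(p\le3),\qquad v_p=1-\frac1{(p-1)^2}\quad(p\ge4).$$

**Theorem 2.** *Let $0<v\le1$.*

*(a) For every $p\ge1$,*

$$\lfloor v^{-1/2}\rfloor^p\le N_p(v)\le\frac{2^p\,p!}{(p+1)^{(p+1)/2}}\,v^{-p/2}.$$

*In particular, $N_1(v)=\lfloor v^{-1/2}\rfloor$.*

*(b) For $p=2$, the upper bound is asymptotically attained: $vN_2(v)\to8/(3\sqrt3)$ as $v\to0$.*

*(c) If $p=1$ or $p$ is even, then $N_p(v)=1$ if and only if $v>v_p$. If $p\ge3$ is odd, then $N_p(v)=1$ for $v>v_p$, and $N_p(v)\ge2$ for $v\le v_{p-1}$.*

For $p=1$ and even $p$, Theorems 1 and 2 show that a uniformly consistent estimator over $\mathcal P_1(v)$ exists exactly when $v>v_p$. With one covariate, the guaranteed local standard deviation must exceed a quarter of the range. The uniform covariate in the simulations of Mu et al. (2018) has $v=1/3$ after centering and meets this requirement. With six covariates, as in their air pollution model, the threshold is $24/25$.

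## 4 | TWO ROUGH COEFFICIENT SURFACES

For $p\ge2$, let $\mathcal P_2(v)$ be defined like $\mathcal P_1(v)$, except that $\beta_2$ also needs only to be measurable with $|\beta_2|\le B$. We now estimate the smooth surface $\beta_1$ alone, and $\operatorname{err}$ refers to that coordinate.

**Theorem 3.** *Let $p\ge2$, $0<v<1$ and $L\ge1$. There is $\delta>0$ such that, for every $n$ and every $L$-list estimator of $\beta_1$,*

$$\sup_{P\in\mathcal P_2(v)}P\big(\|\operatorname{err}\|_{L^2(\Omega)}\ge\delta\big)\ge\frac1{L+1}.$$

*This remains true if the locations are uniform, the errors are $N(0,\sigma^2)$, $\beta_1$ is constant, and all coefficients are infinitely differentiable.*

The proof produces a whole interval of slopes that cannot be distinguished. It applies however close $v$ is to its largest possible value, $1$. The finiteness of the list in Section 3 therefore does not extend to this class.

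## 5 | TESTS FOR NONSTATIONARITY

Consider the individual stationarity hypothesis $H_0$: $\beta_1$ is constant on $\Omega$. We accept $H_0$ if there is a number $t$ such that every set $\hat{\mathcal B}_\tau$ in (2) contains a vector with first coordinate $t$. Otherwise we reject.

**Theorem 4.** *(a) Let $p\ge1$, $0<v\le1$ and $\rho>0$. The rejection probability of this test tends to $0$ uniformly over the models in $\mathcal P_1(v)$ that satisfy $H_0$. It tends to $1$ uniformly over those with $\beta_0\in\mathcal F$ and $\sup\beta_1-\inf\beta_1\ge\rho$.*

*(b) Let $p\ge2$ and $0<v\le1/2$. There is a model $P^*\in\mathcal P_1(1)$, in which $\mathbf X$ is independent of $\mathbf U$, $\beta_1$ is a nonconstant linear function, and all other coefficients vanish, such that for every $n$ and every test $\phi$,*

$$E_{P^*}\phi\le\sup\{E_P\phi:\ P\in\mathcal P_2(v),\ \beta_1\equiv0\}.$$

*The supremum may be restricted to normal errors and infinitely differentiable coefficients.*

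Part (a) holds even below the estimation threshold. Part (b) applies to the permutation test of Mu et al. (2018), with any triangulation and penalty. If its power against $P^*$ tends to one, then so does its largest Type I error over this null class. The conclusion has the same form as the hardness theorem of Shah and Peters (2020) for conditional independence. Here, however, the null models must be SVCMs with bounded coefficients, independent normal errors and a fixed collinearity bound.

## 6 | CONCLUDING REMARKS

Under (A1)–(A3), smoothness of the intercept can be replaced by boundedness at the price of a list of $N_p(v)$ candidate slopes at each location. No shorter list is uniformly consistent. The same replacement for an additional slope leaves a continuum of candidates whenever $v<1$.

We have not determined the exact threshold for odd $p\ge3$, or the sharp constant in Theorem 2(a) for $p\ge3$. We do not claim that the value $1/2$ in Theorem 4(b) is sharp. The estimator of Section 2 serves to show that the lower bounds are attained, and we have not studied its rate of convergence or its computation.

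## SUPPORTING INFORMATION

We repeatedly use a consequence of the law of total covariance, which we call *coarsening*. If $\operatorname{Cov}(\mathbf X\mid\mathcal H)\succeq v\mathbf I$ almost surely, then the same bound holds given any sub-$\sigma$-field of $\mathcal H$, and given any event in $\mathcal H$ of positive probability. A *random sign* is uniform on $\{-1,1\}$.

### S1 | Proof of Theorem 2

**Lemma 1.** *Let $\mathbf b_1,\dots,\mathbf b_N$ be distinct and compatible with $(\mathbf X,W)$. There are numbers $h_j$ and laws $\nu_j$ with covariance at least $v\mathbf I$ such that $\nu_j$ is supported on*

$$C_j=\{\mathbf x\in D:\ h_j+\mathbf b_j^\top\mathbf x\le h_k+\mathbf b_k^\top\mathbf x\ \text{ for all }k\}.$$

*The sets $C_j$ are convex, and any two are weakly separated by a hyperplane.*

*Proof.* Put $Z_j=W-\mathbf b_j^\top\mathbf X$ and $h_j=\operatorname{ess\,sup}Z_j$. For $\eta>0$, the law of $\mathbf X$ given $Z_j>h_j-\eta$ has covariance at least $v\mathbf I$, by coarsening. On that event, almost surely,

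$$h_j+\mathbf b_j^\top\mathbf X-\eta<W\le h_k+\mathbf b_k^\top\mathbf X\quad\text{for all }k.$$

Let $\nu_j$ be a weak limit point of these laws as $\eta\to0$. Since $D$ is compact, the covariance bound passes to the limit, and $\nu_j(C_j)=1$. The last statement holds because $\mathbf b_j\ne\mathbf b_k$. ∎

**Upper bound in (a).** We use the outer volume ratio inequality (Barthe, 1998). It states that if the smallest-volume ellipsoid containing a convex body $K\subset\mathbb R^p$ is a ball of radius $R$, then $K$ has at least the volume of a regular simplex inscribed in that ball:

$$\operatorname{vol}(K)\ge\frac{(p+1)^{(p+1)/2}}{p!\,p^{p/2}}R^p.$$

Let $K_j\subset C_j$ be the convex hull of the support of $\nu_j$. It has nonempty interior. Apply a volume-preserving affine map that turns its smallest ellipsoid into a ball, of radius $R$ say. The transformed covariance matrix $\mathbf S$ has determinant at least $v^p$, so

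$$R^2\ge\operatorname{tr}\mathbf S\ge p(\det\mathbf S)^{1/p}\ge pv.$$

Hence $\operatorname{vol}(K_j)\ge(p+1)^{(p+1)/2}v^{p/2}/p!$. The $K_j$ have disjoint interiors and lie in $D$, which has volume $2^p$. This gives the bound.

**Lower bound in (a).** For $p=1$, we use the exchange of independent sources familiar from linear non-Gaussian models (Hoyer et al., 2008). Let $N=\lfloor v^{-1/2}\rfloor$, let $\xi_1,\dots,\xi_N$ be independent random signs, and put

$$X=\frac1N\sum_{k=1}^N\xi_k,\qquad W=\frac1N\sum_{k=1}^Nk\xi_k.$$

For $j=1,\dots,N$, the variable $W-jX$ is a function of $(\xi_k)_{k\ne j}$. Given these signs, $X$ has variance $N^{-2}\ge v$. By coarsening, $1,\dots,N$ are compatible.

Now take independent pairs $(\mathbf X,W)$ and $(\mathbf X',W')$ in dimensions $p$ and $q$. If $\mathbf b$ and $\mathbf b'$ are compatible with them, then $(\mathbf b,\mathbf b')$ is compatible with $((\mathbf X,\mathbf X'),W+W')$, again by coarsening. Therefore

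$$N_{p+q}(v)\ge N_p(v)N_q(v), \tag{4}$$

which completes (a).

**Part (b).** The construction uses the lifting of a Delaunay triangulation to a paraboloid (Edelsbrunner & Seidel, 1986). Let $\Lambda\ni\mathbf 0$ be the equilateral triangular lattice whose triangles have circumradius $\sqrt{2v}$, and hence area $3\sqrt3\,v/2$. Let $(\mathbf X,W)$ be uniform, with respect to counting measure times Lebesgue measure, on

$$\{(\mathbf x,w):\ \mathbf x\in\Lambda\cap D,\ |w|\le8-|\mathbf x|^2\}.$$

Fix $\eta\in(0,1)$, and let $\mathbf c\in[-1+\eta,1-\eta]^2$ be the center of a lattice triangle. Then $-\mathbf c$ is also such a center. We show that $2\mathbf c$ is compatible when $v$ is small, uniformly in $\mathbf c$.

Given $W-2\mathbf c^\top\mathbf X=z$, the vector $\mathbf X$ is uniform on the points of $\Lambda\cap D$ that satisfy

$$|\mathbf x-\mathbf c|^2\le8+|\mathbf c|^2+z\quad\text{and}\quad|\mathbf x+\mathbf c|^2\le8+|\mathbf c|^2-z.$$

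The squared diameter of $D$ is $8$. So the first constraint is vacuous if $z\ge0$, and the second is vacuous if $z\le0$. The conditional law is thus uniform on the points of $\Lambda\cap D$ in a disk centered at $\mathbf c$ or $-\mathbf c$. By symmetry, consider the center $\mathbf c$.

Suppose the disk lies in $D$. The conditional law is then invariant under rotation by $120^\circ$ about $\mathbf c$, so its covariance is $\tfrac12E|\mathbf X-\mathbf c|^2\,\mathbf I$. Every lattice point is at distance at least $\sqrt{2v}$ from $\mathbf c$, so this is at least $v\mathbf I$.

Otherwise the radius exceeds $\eta$, and the support contains $S=\{\mathbf x\in\Lambda:|\mathbf x-\mathbf c|\le\eta\}$. By the law of total covariance, the conditional covariance is at least

$$\frac{\#S}{\#(\Lambda\cap D)}\operatorname{Cov}(\text{uniform law on }S).$$

As $v\to0$, this matrix tends to $(\pi\eta^2/4)(\eta^2/4)\mathbf I$ uniformly in $\mathbf c$, by convergence of Riemann sums. It is therefore at least $v\mathbf I$ for small $v$.

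The number of admissible centers is $\{1+o(1)\}\,4(1-\eta)^2/(3\sqrt3\,v/2)$. Letting $v\to0$ and then $\eta\to0$ gives $\liminf vN_2(v)\ge8/(3\sqrt3)$. Part (a) gives the matching upper bound.

**Part (c).** Suppose $N_p(v)\ge2$. By Lemma 1, two laws on $D$ with covariance at least $v\mathbf I$ lie on opposite sides of a hyperplane. One of them therefore lies in $\{\mathbf x:\mathbf e^\top\mathbf x\ge0\}$ for some unit vector $\mathbf e$. Under that law, $0\le\mathbf e^\top\mathbf X\le\sqrt p$. Write $E(\mathbf e^\top\mathbf X)=a\sqrt p$, where $a\in[0,1]$. Then

$$v\le\operatorname{Var}(\mathbf e^\top\mathbf X)\le pa(1-a),\qquad pv\le E|\mathbf X|^2-|E\mathbf X|^2\le p(1-a^2).$$

The first inequality gives $v\le p/4$, which is $v_p$ for $p\le3$. For $p\ge4$, use the first inequality if $a\le1/(p-1)$ and the second otherwise. Both give $v\le1-(p-1)^{-2}$. Thus $N_p(v)=1$ for $v>v_p$.

The converse for $p=1$ follows from (a). Let $p$ be even. Take $a=1/2$ if $p=2$, and $a=1/(p-1)$ if $p\ge4$. Let $Z$ be uniform on $\{0,1\}$, and obtain $Z'$ by flipping $Z$ independently with probability $a$. Write $\mathbf 1=(1,\dots,1)^\top$.

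If $Z\ne Z'$, put $\mathbf X=(Z-Z')\mathbf 1$. If $Z=Z'$, draw $\mathbf X$ uniformly from the vectors in $\{-1,1\}^p$ whose coordinates sum to zero. In both cases,

$$Z'=Z-\mathbf 1^\top\mathbf X/p.$$

Given $Z$ alone, or given $Z'$ alone, $\mathbf X$ equals a specified one of $\pm\mathbf 1$ with probability $a$. Otherwise it is uniform on the zero-sum sign vectors. Its conditional covariance is

$$a(1-a)\mathbf 1\mathbf 1^\top+(1-a)\frac p{p-1}\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^\top}p\Big).$$

The eigenvalues are $pa(1-a)$ and $(1-a)p/(p-1)$, and their minimum is $v_p$. So for $v\le v_p$, both $\mathbf 0$ and $\mathbf 1/p$ are compatible with $(\mathbf X,Z)$.

For odd $p\ge3$, inequality (4) gives $N_p(v)\ge N_{p-1}(v)\ge2$ when $v\le v_{p-1}$. ∎

### S2 | Proofs of Theorems 1(a) and 4(a)

Let $\mathcal Q^0_{\mathbf b}\subset\mathcal Q_{\mathbf b}$ consist of the laws that have a representation with $Z$ constant. The next lemma shows that the unknown error law does not increase the possible number of candidates.

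**Lemma 2.** *(i) A law belongs to $\mathcal Q_{\mathbf b}$ for at most $N_p(v)$ values of $\mathbf b$. (ii) If $\mathcal Q^0_{\mathbf b}$ and $\mathcal Q_{\mathbf b'}$ intersect, then $\mathbf b=\mathbf b'$.*

*Proof.* Suppose $Q\in\mathcal Q_{\mathbf b_j}$ for $j=1,\dots,N$. Take mutually independent representations $(\mathbf X^{(j)},Z_j,\epsilon_j)$, and put

$$W_j=\mathbf b_j^\top\mathbf X^{(j)}+Z_j,\qquad F_j(\mathbf t,\omega)=E\exp\{i(\mathbf t^\top\mathbf X^{(j)}+\omega W_j)\}.$$

We have $F_j(\mathbf t,\omega)\varphi_{\epsilon_j}(\omega)=\varphi_Q(\mathbf t,\omega)$, and $\varphi_{\epsilon_j}$ does not vanish near $0$. Hence, for every $\mathbf t$ and all small real $\omega$,

$$F_j(\mathbf t,\omega)F_k(\mathbf 0,\omega)=F_k(\mathbf t,\omega)F_j(\mathbf 0,\omega).$$

The $W_j$ are bounded, so both sides are entire in $\omega$, and the identity holds for all $\omega$. It follows that $F_j(\mathbf t,\omega)\prod_{k\ne j}F_k(\mathbf 0,\omega)$ does not depend on $j$. With $W=\sum_kW_k$, this says that the pairs $(\mathbf X^{(j)},W)$ all have the same law.

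Now $W-\mathbf b_j^\top\mathbf X^{(j)}=Z_j+\sum_{k\ne j}W_k$. By independence and coarsening, $\mathbf b_j$ is compatible with $(\mathbf X^{(j)},W)$. Compatibility depends only on the joint law, so all the $\mathbf b_j$ are compatible with one pair. This proves (i).

For (ii), apply this construction with $\mathbf b_1=\mathbf b$, $\mathbf b_2=\mathbf b'$ and $Z_1$ constant. Then $\mathbf b'$ is compatible with $(\mathbf X^{(1)},W)$, and

$$W-\mathbf b'^\top\mathbf X^{(1)}=T+Z_1+W_2,\qquad T=(\mathbf b-\mathbf b')^\top\mathbf X^{(1)}.$$

The variables $T$ and $W_2$ are independent, so their essential suprema add. On the event that the sum is within $\eta$ of its essential supremum, $T$ is within $\eta$ of its own. Coarsening to that event gives $v|\mathbf b-\mathbf b'|^2\le\eta^2$. Let $\eta\to0$. ∎

**Lemma 3.** *For every $\delta>0$, there is $\eta>0$ such that the following hold for every law $Q$ on $D\times\mathbb R$.*

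*(i) The set $\{\mathbf b:d(Q,\mathcal Q_{\mathbf b})\le\eta\}$ can be covered by $N_p(v)$ closed balls of radius $\delta$.*

*(ii) If $d(Q,\mathcal Q^0_{\mathbf b})\le\eta$ and $d(Q,\mathcal Q_{\mathbf b'})\le\eta$, then $|\mathbf b-\mathbf b'|\le\delta$.*

*Proof.* The condition $\operatorname{Cov}(\mathbf X\mid Z)\succeq v\mathbf I$ is equivalent to

$$E\big[g(Z)\{(\mathbf e^\top\mathbf X-m(Z))^2-v\}\big]\ge0$$

for all unit vectors $\mathbf e$ and all continuous functions $g\ge0$ and $m$ on $[-B,B]$. For sufficiency, approximate $E(\mathbf e^\top\mathbf X\mid Z)$ in $L^2$ by continuous functions, and let $\mathbf e$ range over a countable dense set. The admissible laws of $(\mathbf X,Z)$ therefore form a weakly closed set of laws on a compact space, which is weakly compact.

The admissible error laws are also weakly compact. They are tight, the variance bound passes to limits by lower semicontinuity, and the mean passes to limits by uniform integrability. Weak convergence implies convergence in $d$, by dominated convergence. So $\mathcal G=\{(\mathbf b,Q):Q\in\mathcal Q_{\mathbf b}\}$ is a continuous image of a compact set and is compact. The same holds for the set $\mathcal G^0$ defined with $\mathcal Q^0_{\mathbf b}$.

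Write $N=N_p(v)$, which is finite by Theorem 2(a). Suppose (i) fails for $\eta=1/m$ and a law $Q_m$, for every $m$. Choosing points greedily gives pairs $(\mathbf b_{mj},Q_{mj})\in\mathcal G$, $j=0,\dots,N$, with

$$|\mathbf b_{mj}-\mathbf b_{mk}|>\delta\quad(j\ne k),\qquad d(Q_m,Q_{mj})\le2/m.$$

Along a subsequence, these pairs converge in $\mathcal G$. The limits have a common law and $N+1$ distinct slopes, contradicting Lemma 2(i). If (ii) fails for every $\eta$, the same argument with one pair in $\mathcal G^0$ and one in $\mathcal G$ contradicts Lemma 2(ii). ∎

**An event of high probability.** Let $Q_\tau$ be the law of $(\mathbf X,Y)$ given $\mathbf U\in\tau$, and let $n_\tau$ be the number of observations in $\tau$. By (A1), $En_\tau\ge cn^{3/4}$ for a constant $c>0$. Chebyshev's inequality gives $P(n_\tau<cn^{3/4}/2)=O(n^{-3/4})$. Also, $E\{d(\hat Q_\tau,Q_\tau)^2\mid n_\tau\}\le1/n_\tau$ when $n_\tau\ge1$. By Markov's inequality and a union bound, the event

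$$E_n=\Big\{\max_\tau d(\hat Q_\tau,Q_\tau)\le\eta_n/2\Big\}$$

has probability $1-O(n^{1/4}n^{-3/4}\eta_n^{-2})=1-O(n^{-3/10})$, uniformly over $\mathcal P_1(v)$.

For $\mathbf u\in\tau$, let $\mathbf b(\mathbf u)\in G_n$ be obtained by rounding each coordinate of $\boldsymbol\beta(\mathbf u)$. Put $Y'=\mathbf b(\mathbf u)^\top\mathbf X+\beta_0(\mathbf U)+\epsilon$. By coarsening, the law $Q'$ of $(\mathbf X,Y')$ given $\mathbf U\in\tau$ belongs to $\mathcal Q_{\mathbf b(\mathbf u)}$. Functions in $\mathcal F$ oscillate by at most $2B|\Delta|$ on $\tau$, so

$$d(Q_\tau,Q')\le E(|Y-Y'|\mid\mathbf U\in\tau)\le pB(2|\Delta|+1/n)=o(\eta_n).$$

Thus, for large $n$ and on $E_n$,

$$\mathbf b(\mathbf u)\in\hat{\mathcal B}_\tau\quad\text{for all }\tau\text{ and all }\mathbf u\in\tau. \tag{5}$$

If $\beta_0\in\mathcal F$, we can also replace $\beta_0(\mathbf U)$ by the constant $\beta_0(\mathbf u)$, at an extra cost of $2B|\Delta|$. In that case,

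$$d(\hat Q_\tau,\mathcal Q^0_{\mathbf b(\mathbf u)})\le\eta_n. \tag{6}$$

**Proof of Theorem 1(a).** Fix $\delta>0$. For large $n$, Lemma 3(i) shows that every point of $\hat{\mathcal B}_\tau$ is within $\delta/2$ of the reported list. By (5), on $E_n$ we have $\operatorname{err}(\mathbf u)\le\delta/2+\sqrt p\,B/n\le\delta$ for all $\mathbf u$. ∎

**Proof of Theorem 4(a).** Under $H_0$, the first coordinate of $\mathbf b(\mathbf u)$ is constant. By (5), the test accepts on $E_n$.

Under the stated alternatives, suppose that $E_n$ occurs and the test accepts with common value $t$. By (6) and Lemma 3(ii) with $\delta=\rho/4$, we have $|\beta_1(\mathbf u)-t|\le\rho/4+B/n$ for all $\mathbf u$. For large $n$, this contradicts $\sup\beta_1-\inf\beta_1\ge\rho$. ∎

### S3 | Proofs of Theorems 1(b), 3 and 4(b)

The following lemma turns unobserved random coefficients into deterministic surfaces. It uses the fine-partition mixture device of Ritov and Bickel (1990) and Robins and Ritov (1997). Write $X_0=1$.

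**Lemma 4.** *Let $J=\{0\}$ or $J=\{0,2\}$, and fix $\beta_k\in\mathcal F$ for $k\notin J$. Let $\mathbf U$ be uniform on $\Omega$, $\mathbf X\in D$, and $\mathbf Z\in[-B,B]^J$, with $\operatorname{Cov}(\mathbf X\mid\mathbf U,\mathbf Z)\succeq v\mathbf I$. Let $\epsilon\sim N(0,\sigma_0^2)$ be independent of these, where $0<\sigma_0\le\sigma$. Let $Q$ be the law of $(\mathbf U,\mathbf X,Y)$ with*

$$Y=\sum_{j\in J}Z_jX_j+\sum_{k\notin J}\beta_k(\mathbf U)X_k+\epsilon.$$

*Then every $[0,1]$-valued statistic $\phi$ of $n$ observations satisfies $E_Q\phi\le\sup_PE_P\phi$. The supremum is over models in $\mathcal P_{|J|}(v)$ with the given $\beta_k$, the same location and error laws, and infinitely differentiable $\beta_j$ for $j\in J$.*

*Proof.* Choose a measurable map $\mathbf z:\Omega\times[0,1]\to[-B,B]^J$ such that, for $\xi$ uniform on $[0,1]$, the vector $\mathbf z(\mathbf u,\xi)$ has the law of $\mathbf Z$ given $\mathbf U=\mathbf u$. Let $\kappa(\mathbf u,\mathbf z;\cdot)$ be the conditional law of $\mathbf X$ given $(\mathbf U,\mathbf Z)$. On the null set where its covariance is not at least $v\mathbf I$, redefine it as uniform on $\{-1,1\}^p$.

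Partition $\Omega$ into $M$ sets of equal area, and attach independent uniform variables $\xi_1,\dots,\xi_M$ to them. For $\mathbf u$ in the $m$th set, put $(\beta_j(\mathbf u))_{j\in J}=\mathbf z(\mathbf u,\xi_m)$ and give $\mathbf X$ the conditional law $\kappa(\mathbf u,\mathbf z(\mathbf u,\xi_m);\cdot)$. Each value of $\boldsymbol\xi$ defines a model $P_{\boldsymbol\xi}\in\mathcal P_{|J|}(v)$.

Condition on locations that fall in distinct sets, and average over $\boldsymbol\xi$. The sample then has the same conditional law as under $Q$. Two locations share a set with probability at most $n^2/M$, so

$$E_Q\phi\le\sup_{\boldsymbol\xi}E_{P_{\boldsymbol\xi}}\phi+n^2/M.$$

For fixed $\boldsymbol\xi$, extend each $\beta_j$, $j\in J$, by zero and mollify it, leaving the law of $(\mathbf U,\mathbf X)$ unchanged. The resulting $\tilde\beta_j$ are infinitely differentiable and bounded by $B$. Since the errors are normal, the law of the sample changes in total variation by at most $n\sigma_0^{-1}\sum_{j\in J}E|\tilde\beta_j(\mathbf U)-\beta_j(\mathbf U)|$. This can be made arbitrarily small. Finally, let $M\to\infty$. ∎

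**Proof of Theorem 1(b).** Take distinct $\mathbf b_0,\dots,\mathbf b_L$ compatible with a pair $(\mathbf X,W)$. Multiplying $W$ and all the $\mathbf b_j$ by a small positive constant, we may assume that $\mathbf b_j\in[-B,B]^p$ and $|W-\mathbf b_j^\top\mathbf X|\le B$. Let $Q$ be the law of $(\mathbf U,\mathbf X,W+\epsilon)$, where the uniform location, the pair $(\mathbf X,W)$ and $\epsilon\sim N(0,\sigma^2)$ are independent. For each $j$, this same law has the form in Lemma 4 with $J=\{0\}$ and $\boldsymbol\beta\equiv\mathbf b_j$.

Let $2\delta_0$ be the smallest distance between the $\mathbf b_j$, and let $\operatorname{err}_j(\mathbf u)$ be the distance from $\mathbf b_j$ to the list at $\mathbf u$. A list of $L$ points misses one of $L+1$ disjoint open balls. Hence $\sum_j\operatorname{err}_j(\mathbf u)^2\ge\delta_0^2$ for every $\mathbf u$. For every sample, therefore, some $j$ satisfies

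$$\|\operatorname{err}_j\|_{L^2(\Omega)}\ge\delta:=\delta_0\{\operatorname{area}(\Omega)/(L+1)\}^{1/2}.$$

For at least one $j$, this event has $Q$-probability at least $1/(L+1)$. Apply Lemma 4 to its indicator, with $\boldsymbol\beta\equiv\mathbf b_j$. ∎

In the remaining proofs, $X_3,\dots,X_p$ are independent random signs with zero coefficients. We describe only $\mathbf X=(X_1,X_2)$.

**Proof of Theorem 3.** Choose $a\in(\sqrt v,1)$, and put $s=(1-a)/4$ and $c=a+2s$. Let $\mathbf X$ be uniform on $\{\pm1\}\times\{\pm a,\pm1\}$. Let $f_a$ and $f_1$ be the symmetric triangular densities centered at $0$ with half-widths $a+s$ and $a+3s$, respectively. Given $\mathbf X$, let $W$ have density $f_{|X_2|}$.

For $|b|\le s$, put $T=W-bX_1$. Then $|T|\le c$ if $|X_2|=a$, and $|T|\le1$ if $|X_2|=1$. Define the event

$$A=\{|X_2|=1,\ |T|\le c\}\cup\{|X_2|=a,\ |T|>a\}.$$

Set $(Z_0,Z_2)=(T,0)$ on $A$, and $(Z_0,Z_2)=(0,T/X_2)$ on $A^c$. Then

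$$W=Z_0+bX_1+Z_2X_2,\qquad|Z_0|\le c,\quad|Z_2|\le1.$$

Given whether $A$ occurs and the value of $(Z_0,Z_2)$, the probabilities of the eight values of $\mathbf X$ are proportional to the following weights.

| Conditioning | $x_2=\pm1$ | $x_2=\pm a$ |
|---|---|---|
| $A$, $Z_0=z\in[-c,c]$ | $f_1(z+bx_1)$ | $f_a(z+bx_1)\,I(\lvert z\rvert>a)$ |
| $A^c$, $Z_2=z\in[-1,1]$ | $f_1(zx_2+bx_1)\,I(\lvert z\rvert>c)$ | $af_a(zx_2+bx_1)$ |

At $b=0$, the weights depend on $\mathbf x$ only through $|x_2|$. The conditional covariance is then diagonal and at least $a^2\mathbf I$. The total weight is at least $4\min\{f_1(c),af_a(a)\}>0$.

Both densities are Lipschitz, and the indicators do not involve $b$. So each weight differs from its value at $b=0$ by $O(|b|)$, uniformly in $z$. Since $a^2>v$, there is $b^*\in(0,s]$ such that the conditional covariance is at least $v\mathbf I$ whenever $|b|\le b^*$. By coarsening, $\operatorname{Cov}(\mathbf X\mid Z_0,Z_2)\succeq v\mathbf I$.

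Let $Q$ be the law of $(\mathbf U,\mathbf X,BW+\epsilon)$, with an independent uniform location and an independent $N(0,\sigma^2)$ error. For every $|b|\le b^*$, this law has the form in Lemma 4 with $J=\{0,2\}$ and $\beta_1\equiv Bb$. Choose $L+1$ distinct values of $b$ and finish as in the proof of Theorem 1(b). ∎

**Proof of Theorem 4(b).** Let $r=\min(B,\sigma)$, and choose a nonconstant linear function $\psi\in\mathcal F$ with $|\psi|\le r/4$ on $\Omega$. Let $P^*$ be the model

$$Y=\psi(\mathbf U)X_1+R+\epsilon'.$$

Here $\mathbf U$ is uniform on $\Omega$, $\mathbf X$ is uniform on $\{-1,1\}^2$, $R$ is uniform on $[-r,r]$, and $\epsilon'\sim N(0,\sigma^2/2)$, all independent. The error $R+\epsilon'$ has variance less than $\sigma^2$, so $P^*\in\mathcal P_1(1)$.

Fix $\mathbf u$, and put $t=\psi(\mathbf u)$, $q=|t|/r\le1/4$ and $I_0=[-r+|t|,\,r-|t|]$. Given $\mathbf X=\mathbf x$, the variable $tx_1+R$ is uniform on $I_0$ with probability $1-q$. With probability $q$, it is uniform on $I_{x_1}=[tx_1-r,\,tx_1+r]\setminus I_0$.

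We generate $(\mathbf X,Z_0,Z_2)$ as follows. First draw $T$ uniformly from $I_0$.

- With probability $1-4q$, set $(Z_0,Z_2)=(T,0)$, and draw $\mathbf X$ independently and uniformly from $\{-1,1\}^2$.
- With probability $4q$, draw $\mathbf y$ uniformly from $\{-1,1\}^2$ and $T'$ uniformly from $I_{y_1}$. Define $(Z_0,Z_2)$ by $Z_0+Z_2y_2=T'$ and $Z_0-Z_2y_2=T$. Let $\mathbf X$ equal $\mathbf y$, $(y_1,-y_2)$ or $-\mathbf y$, with probabilities $1/4$, $1/2$ and $1/4$.

In both cases, $|Z_0|,|Z_2|\le r\le B$. Given all the variables drawn before it, $\mathbf X$ has covariance $\mathbf I$ in the first case. In the second case, its covariance has eigenvalues $1/2$ and $1$. By coarsening, $\operatorname{Cov}(\mathbf X\mid\mathbf U,Z_0,Z_2)\succeq\frac12\mathbf I$.

Marginally, $\mathbf X$ is uniform. Given $\mathbf X=\mathbf x$, the event that the second case occurred with $\mathbf y=\mathbf x$ has probability $q$. On that event, $Z_0+Z_2X_2=T'$ is uniform on $I_{x_1}$. Otherwise, $Z_0+Z_2X_2=T$ is uniform on $I_0$. Hence $(\mathbf X,Z_0+Z_2X_2)$ has the same law as $(\mathbf X,tX_1+R)$.

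The construction is measurable in $\mathbf u$. So $P^*$ has the form in Lemma 4 with $J=\{0,2\}$, $\beta_1\equiv0$ and error $\epsilon'$. That lemma gives the claim. ∎
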